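\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\hth{\widehat{\theta}}
\def\rlo{\underline{r}}
\def\rhi{\overline{r}}
\newcommand{\tr}{^{\intercal}}

\title{Breakdown Probabilities of Minimum S-Divergence Estimators of a Normal Mean in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy et al.\ (2023) showed that the minimum S-divergence functional with positive exponents has breakdown point $1/2$ in every dimension when a location model is contaminated by a distant member of the same family. They also gave conditions under which the estimator inherits this value in a fixed dimension. We determine how far the guarantee extends when the dimension $p$ and the sample size $n$ tend to infinity together. The model is normal with known covariance, and each observation is shifted to a common distant centre with probability $\epsilon<1/2$. If $\ln n=o(p)$, each of these estimators, computed as a global minimizer from a Gaussian kernel estimate with bounded bandwidth, follows the outliers with limiting probability $\epsilon^2/\{\epsilon^2+(1-\epsilon)^2\}$, whatever its fixed tuning parameters. For the minimum density power divergence estimator we allow any growth of $n$ and any tuning sequence $\alpha\in(0,1]$. If $n(1+\alpha)^{-p/2}\to\rho_\infty$ and $\alpha^2p/\ln n\to d$, its breakdown point under this contamination is $1/2$ when $d=0$ and $\min\{1/2,(1-1/\rho_\infty)_+\}$ when $d>0$. Above the breakdown point, and off one phase boundary, the probability of breakdown is $\epsilon^\kappa/\{\epsilon^\kappa+(1-\epsilon)^\kappa\}+o(1)$, with an explicit exponent $\kappa\geq2$ that jumps across the boundary.
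\end{abstract}

\section{Introduction}

Minimizing a divergence between the data and a parametric model is a standard way to obtain estimators that are both robust and efficient. Two well known instances are the minimum Hellinger distance estimator of \citet{beran} and the minimum density power divergence estimator (MDPDE) of \citet{basu}. Both are minimum S-divergence estimators (MSDE) in the sense of \citet{ghosh}. The S-divergence family is indexed by two exponents $A$ and $B$, which are applied to the data density and the model density respectively.

Breakdown points of such estimators were studied by \citet{tamura}, \citet{simpson} and \citet{park}, among others. \citet{roy} treated the S-divergence family with nonnegative exponents and obtained lower bounds which do not involve the dimension $p$. Their strongest conclusion concerns location models with contamination from the same family. There the functional has breakdown point $1/2$ for all $A,B>0$ and all $p$ (their Remark~3.4 and Section~4.3). Their Theorem~3.3 passes from the functional to the estimator as $n\to\infty$, and on this basis they recommend the MSDE for high-dimensional problems. The approach has since been extended to non-homogeneous observations by \citet{jana}, and to generalized alpha-beta divergences by \citet{roy26}, who again find the value $1/2$ for location in every dimension.

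In all of these results, $p$ is fixed while the limits are taken. A guarantee for high-dimensional data needs more, namely that the estimator resists contamination when $n$ and $p$ are both large. We examine this in the example of \citet{roy} that is most favourable to the estimator. The model is $N(\theta,I_p)$, and the outliers are drawn at random from a distant normal distribution with the same covariance. Thus no scale can implode, the outliers are no more concentrated than the clean data, and no adversary inspects the sample. Our contributions, all for this setup, are the following.
\begin{enumerate}
\item For every fixed $A,B>0$, and a Gaussian kernel estimate with bounded bandwidth, the probability of breakdown tends to $\epsilon^2/\{\epsilon^2+(1-\epsilon)^2\}$ whenever $n\to\infty$ and $\ln n=o(p)$. With a fixed bandwidth, a sample size exponential in $p$ is necessary for a positive breakdown point, and a large enough exponential size gives the value $1/2$.
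\item For the MDPDE with a tuning parameter $\alpha\in(0,1]$ that may depend on $p$, we find the exact breakdown point. For fixed $\alpha$, it rises from $0$ to $1/2$ as $n$ goes from $(1+\alpha)^{p/2}$ to twice that number. When $\ln n=o(p)$, it equals $1/2$ if $\alpha=o(\sqrt{\ln n/p})$, and it equals $0$ otherwise.
\item Apart from boundary cases, we also find the limiting probability that the MDPDE breaks down. There are two phases. In one, the outcome is decided by the closest pair of observations. In the other, it is decided by the sizes of the two groups and by the observation nearest to the centre of each.
\end{enumerate}

Several earlier ideas enter the analysis. A stochastic notion of breakdown was suggested by \citet{donoho}. \citet{huber} expressed the breakdown point of a redescending M-estimator through the height of its objective function, and Lemma~\ref{lem:reduction} below is of this type. \citet{rocke} described a different high-dimensional weakness, in which S-estimators fail to reject outliers. The MDPDE of a normal mean is the mode of a Gaussian kernel estimate. \citet{biroli} studied such estimates at a typical point with $\ln n$ proportional to $p$, using the random energy model of \citet{derrida}, and \citet{lucibello} studied related sums at the data points for associative memories. The fact that a kernel estimate splits into one peak per observation is therefore familiar. It does not settle breakdown, because these peaks all have height $1+o(1)$. We need the limit law of the small amount by which the highest peak exceeds $1$. Indeed, the splitting begins at $\alpha\asymp\ln n/p$, whereas breakdown begins only at $\alpha\asymp\sqrt{\ln n/p}$. Our tools include Poisson approximation for extreme distances \citep{silverman,agg,heiny} and Maurey's sampling argument \citep{pisier}.

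Section~\ref{sec:def} defines the estimators and the breakdown probability. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} applies them, and Section~\ref{sec:conclusion} discusses their limits. The proofs are collected in the Appendix.

\section{Preliminary definitions}\label{sec:def}

Let $f_\theta$ be the density of $N(\theta,I_p)$, $\theta\in\R^p$. Any known covariance matrix is reduced to this case by standardizing the data. An estimator always means a measurable choice of \emph{global} optimizer of its objective function.

\subsection{Minimum density power divergence estimator}

For $\alpha\in(0,1]$, the MDPDE minimizes $\int f_\theta^{1+\alpha}-(1+1/\alpha)\,n^{-1}\sum_i f_\theta^\alpha(X_i)$. The integral does not depend on $\theta$, so the MDPDE maximizes
\begin{equation}\label{eq:H}
H(\theta)=\sum_{i=1}^n e^{-\alpha\|X_i-\theta\|^2/2}.
\end{equation}

\subsection{Minimum S-divergence estimator}

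For $\alpha\in[0,1]$ and $\lambda\in\R$, put $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$. We assume $A,B>0$, which implies $A<2$. The S-divergence is
\[
S_{(\alpha,\lambda)}(g,f)=\frac1A\int f^{1+\alpha}-\frac{1+\alpha}{AB}\int f^Bg^A+\frac1B\int g^{1+\alpha}.
\]
The MSDE minimizes $S_{(\alpha,\lambda)}(\widehat g_n,f_\theta)$. We take $\widehat g_n$ to be the Gaussian kernel estimate with a nonrandom bandwidth $b>0$, that is, the density of $n^{-1}\sum_iN(X_i,b^2I_p)$. Then the MSDE maximizes
\begin{equation}\label{eq:J}
H(\theta)=(2\pi\sigma^2)^{-p/2}\int e^{-B\|x-\theta\|^2/2}\Big(\sum_{i=1}^ne^{-\|x-X_i\|^2/(2b^2)}\Big)^Adx,
\qquad \sigma^2=\frac{b^2}{A+Bb^2}.
\end{equation}
With this normalization, a sample consisting of one point $X$ gives
\begin{equation}\label{eq:single}
H(\theta)=e^{-a\|X-\theta\|^2/2},\qquad a=\frac{AB}{A+Bb^2}.
\end{equation}
For $A=1$, the function \eqref{eq:J} is \eqref{eq:H} with $a$ in place of $\alpha$.

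\subsection{Breakdown probability and breakdown point}

The following assumptions are in force throughout.
\begin{enumerate}[label=(HD\arabic*),leftmargin=*]
\item\label{hd1} The observations are independent with distribution
\[
G_{\epsilon,m}=(1-\epsilon)N(0,I_p)+\epsilon N(\nu_m,I_p),
\]
where $\|\nu_m\|\to\infty$ as $m\to\infty$.
\item\label{hd2} The sample size $n=n_p$ tends to infinity as $p\to\infty$.
\end{enumerate}
Assumption~\ref{hd1} is the location setup of Section~4.3 of \citet{roy}. The \emph{breakdown probability} of an estimator $\hth$ is
\begin{equation}\label{eq:Pi}
\Pi_p(\epsilon)=\lim_{r\to\infty}\liminf_{m\to\infty}P_{G_{\epsilon,m}}\big(\|\hth\|>r\big).
\end{equation}
All our results remain true with $\limsup$ in place of $\liminf$. As in Eq.~(2.8) of \citet{roy}, a contamination level is tolerated if breakdown has vanishing probability. The \emph{asymptotic breakdown point} along the sequence $n_p$ is therefore
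\begin{equation}\label{eq:bp}
\epsilon^\ast=\sup\big\{\epsilon\in[0,1/2):\ \Pi_p(\epsilon)\to0\text{ as }p\to\infty\big\}.
\end{equation}
This requirement is easy to meet. For instance, the coordinatewise median satisfies
\[
\Pi_p(\epsilon)\leq P\{\mathrm{Bin}(n,\epsilon)\geq n/2\},
\]
so it has $\epsilon^\ast=1/2$ however slowly $n$ grows.

\section{Theoretical breakdown probability in growing dimension}\label{sec:theory}

We first reduce breakdown to a comparison of two maxima. Write each clean observation as $Z_i$ and each outlier as $Z_i+\nu_m$, where the $Z_i$ are independent $N(0,I_p)$ vectors. Let $W^{(0)}$ be the maximum of $H$ computed from the clean observations alone, and $W^{(1)}$ the maximum computed from the outliers alone. An empty group has maximum $0$. Neither quantity depends on $m$.

\begin{lemma}\label{lem:reduction}
For the MDPDE and for the MSDE,
\[
P(W^{(1)}>W^{(0)})\leq\Pi_p(\epsilon)\leq P(W^{(1)}\geq W^{(0)}).
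\]
\end{lemma}

The limits below are all of the form
\[
Q_\kappa(\epsilon)=\frac{\epsilon^\kappa}{\epsilon^\kappa+(1-\epsilon)^\kappa}.
\]
Our first theorem covers every pair $A,B>0$.

\begin{theorem}\label{thm:family}
Assume \ref{hd1}--\ref{hd2}. Fix $\epsilon\in(0,1/2)$, and fix $\alpha\in[0,1]$ and $\lambda$ with $A,B>0$. Consider the MSDE with Gaussian kernel and bandwidth $b=b_p$.
\begin{enumerate}[(a)]
\item If $(1+b^4)\ln n=o(p)$, then $\Pi_p(\epsilon)\to Q_2(\epsilon)$.
\item If $b$ is fixed, there is a constant $C=C(A,B,b)$ such that $\Pi_p(\epsilon)\to0$ whenever $n\geq e^{Cp}$.
\end{enumerate}
\end{theorem}

The proof of part (a) shows why the tuning parameters disappear from the limit. The maximum for each group is attained next to a single observation, and the winning group is the one that contains the closest pair. The numbers of pairs in the two groups are asymptotically in the ratio $\epsilon^2:(1-\epsilon)^2$.

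\begin{corollary}\label{cor:family}
For the MSDE of Theorem~\ref{thm:family} with bounded bandwidths, $\epsilon^\ast>0$ implies $\liminf_p\,(\ln n)/p>0$.
\end{corollary}

\begin{remark}
These conclusions are not caused by letting $m\to\infty$ first in \eqref{eq:Pi}. For fixed $p$ and $b$, the proof of part (b) shows that the same probability tends to $0$ as $n\to\infty$ for every $\epsilon<1/2$, in agreement with \citet{roy}. What fails is uniformity in the dimension.
\end{remark}

For the MDPDE we can treat all sample sizes, and we allow $\alpha=\alpha_p$ to vary. Put
\begin{equation}\label{eq:params}
\rho=n(1+\alpha)^{-p/2},\qquad \gamma=\frac{2\ln n}{p},\qquad \I(x)=x-1-\ln x .
\end{equation}
Here $\rho$ is the expected value of \eqref{eq:H} at the true mean for a clean sample. Define $u,v\in(0,1)$ by
\[
\I(u)=\gamma,\qquad \I(v)=2\gamma .
\]
In a clean sample, the smallest squared norm is about $up$ and the smallest squared distance is about $2vp$. Finally, let $\alpha_0=\alpha_0(\gamma)$ be the smallest positive zero of
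\begin{equation}\label{eq:Psi}
\Psi(s)=\gamma-\ln(1+s)-\frac{su}{1+s}+2sv .
\end{equation}
Lemma~\ref{lem:Psi} shows that this zero exists, and that $\alpha_0\sim(2-\sqrt2)\sqrt\gamma$ as $\gamma\to0$.

\begin{theorem}\label{thm:dpd}
Assume \ref{hd1}--\ref{hd2}, fix $\epsilon\in(0,1/2)$, and consider the MDPDE with any nonrandom sequence $\alpha=\alpha_p\in(0,1]$.
\begin{enumerate}[(a)]
\item If $\liminf(1-\epsilon)\rho>1$, or if $\alpha^2p/\ln n\to0$, then $\Pi_p(\epsilon)\to0$.
\item Suppose that $\limsup(1-\epsilon)\rho<1$ and $\alpha/\alpha_0\to\zeta\in[0,\infty]$. If $\zeta\neq1$, then $\Pi_p(\epsilon)-Q_\kappa(\epsilon)\to0$, where
\begin{equation}\label{eq:kappa}
\kappa=\kappa_p=\begin{cases}
2&\text{if }\zeta>1,\\[4pt]
1+\dfrac{(1+\alpha)(1-u)}{\alpha u}&\text{if }\zeta<1.
\end{cases}
\end{equation}
If $\zeta=1$, then $\liminf\Pi_p(\epsilon)>0$.
\end{enumerate}
\end{theorem}

The second expression in \eqref{eq:kappa} is strictly larger than $2$ for every $\alpha\leq\alpha_0$, by Lemma~\ref{lem:Psi}. Hence the exponent jumps at $\alpha=\alpha_0$. The theorem determines the breakdown point exactly.

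\begin{corollary}\label{cor:dpd}
Assume \ref{hd1}--\ref{hd2} and $\alpha_p\in(0,1]$. If $\rho\to\rho_\infty\in[0,\infty]$ and $\alpha^2p/\ln n\to d\in[0,\infty]$, the MDPDE has asymptotic breakdown point
\[
\epsilon^\ast=\begin{cases}
1/2&\text{if }d=0\text{ or }\rho_\infty\geq2,\\
1-1/\rho_\infty&\text{if }d>0\text{ and }1<\rho_\infty<2,\\
0&\text{if }d>0\text{ and }\rho_\infty\leq1.
\end{cases}
\]
If $\ln n=o(p)$, then, whether or not these limits exist, $\epsilon^\ast=1/2$ when $\alpha=o(\sqrt{\ln n/p})$ and $\epsilon^\ast=0$ otherwise.
\end{corollary}

\begin{remark}
The order of the bandwidth in Theorem~\ref{thm:family}(a) is sharp when $A=1$. In that case the MSDE is the MDPDE with tuning parameter $a\leq b^{-2}$. If $b^4(\ln n)/p\to\infty$, then $a^2p/\ln n\to0$, and Theorem~\ref{thm:dpd}(a) gives $\Pi_p(\epsilon)\to0$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:dpd} applies to any procedure that amounts to maximizing \eqref{eq:H}. In a location model this includes the non-kernel generalized alpha-beta divergence estimators of \citet[Eq.~(2.6)]{roy26} with $\alpha\in(0,1]$, for every strictly increasing generating function.
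\end{remark}

\section{Examples and illustrations}\label{sec:examples}

\subsection{Minimum Hellinger distance estimator}

Take $A=B=1/2$, a bounded bandwidth such as $b=n^{-1/(p+4)}$, and $n=p^j$ for any fixed integer $j\geq1$. By Theorem~\ref{thm:family}, the limiting breakdown probabilities at $\epsilon=1/5$, $1/4$ and $1/3$ are $1/17$, $1/10$ and $1/5$. The corresponding functional does not break down at any of these levels.

\subsection{MDPDE with a fixed tuning parameter}

Both phases of Theorem~\ref{thm:dpd}(b) occur for every fixed $\alpha\in(0,1]$. For small $\gamma$ we have $\alpha>\alpha_0$, so $\kappa=2$.

Now let $\gamma=\ln(1+\alpha)$, so that $\rho=1$. The identity $\I(v)-\I(u)=\gamma$ gives $u=(1+\alpha)ve^{u-v}$. Lemma~\ref{lem:Psi} gives $u-v<1/2$, and so $u<2(1+\alpha)v$. For $0<s\leq\alpha$ and $y=(1+s)/(1+\alpha)$, it follows that
\[
\Psi(s)>-\ln y-\frac{su}{1+s}(1-y)\geq0 .
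\]
Thus $\alpha<\alpha_0$ at this value of $\gamma$, and by continuity at all nearby values.

For the minimum $L^2$ distance estimator ($\alpha=1$), the breakdown point is $0$ when $n\sim2^{p/2}$, where $u\approx0.232$ and $\kappa\approx7.6$. It is $1/4$ when $n\sim(4/3)\,2^{p/2}$, and $1/2$ when $n\sim2\cdot2^{p/2}$.

\subsection{MDPDE with a vanishing tuning parameter}

Let $\ln n=o(p)$ and $\alpha=x\sqrt{2\ln n/p}$ for a fixed $x>0$. Then $\rho\to0$ and $1-u\sim\sqrt{2\gamma}$, so
\[
\Pi_p(\epsilon)\to\begin{cases}
Q_2(\epsilon)&\text{if }x>2-\sqrt2,\\
Q_{1+\sqrt2/x}(\epsilon)&\text{if }x<2-\sqrt2.
\end{cases}
\]
As $x$ decreases through $2-\sqrt2$, the exponent jumps from $2$ to $2+\sqrt2$. It tends to infinity as $x\to0$.

In the range $\ln n/p\ll\alpha\ll\sqrt{\ln n/p}$, the breakdown point is $1/2$. Yet $\rho\to0$, and Step~2 of Appendix~\ref{app:dpd} shows that, on clean data, the estimate lies within $o(\sqrt p)$ of one observation with probability tending to one. Its error is then at least of order $\sqrt p$. In this range the estimator selects the correct group but does not average it.

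\section{Conclusion}\label{sec:conclusion}

The breakdown point $1/2$ of the minimum S-divergence functional for a normal mean does not depend on the dimension, but the sample size needed to realize it does. With fixed tuning parameters and a fixed Gaussian bandwidth, that sample size is exponential in $p$ for all $A,B>0$. For the MDPDE with fixed $\alpha$ it is asymptotically $2(1+\alpha)^{p/2}$. With subexponential samples, the MDPDE tolerates the contamination in \ref{hd1} only if $\alpha=o(\sqrt{\ln n/p})$.

Our negative results also bound the breakdown point under any larger class of contaminations. The positive results are specific to \ref{hd1}. The analysis concerns global optimizers, so it does not cover a local solution reached from a robust starting value. For $A\neq1$ we have not identified the constant in the exponential sample size, and we have not treated other kernels or data-dependent bandwidths. We also give no formula for the limiting probability on the boundaries $\zeta=1$ and $(1-\epsilon)\rho\to1$ in general, although these cases do not affect Corollary~\ref{cor:dpd}.

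\clearpage
\appendix
\section{Proofs of the results}

All limits are taken as $p\to\infty$, and every argument is also valid along a subsequence. The letters $c$ and $C$ denote positive constants that do not depend on $p$. We write $x\asymp y$ if $c\leq x/y\leq C$, and ``w.h.p.'' for ``with probability tending to one''. Put
\[
q=p/2,\qquad \ell=\ln n,\qquad\text{so that}\qquad \gamma=\ell/q .
\]

The proportion of outliers tends to $\epsilon$ in probability. We may therefore condition on the labels and treat the two group sizes as arbitrary nonrandom sequences with proportions tending to $1-\epsilon$ and $\epsilon$. The groups are then independent. Most of the work concerns one group $Z_1,\dots,Z_k$ of independent $N(0,I_p)$ vectors, where $k\leq n$ and $k/n\to t\in(0,1]$. Superscripts $(0)$ and $(1)$ distinguish the groups when both appear. Define
\[
R_i=\tfrac12\|Z_i\|^2,\qquad R_{ij}=\tfrac14\|Z_i-Z_j\|^2,\qquad U=\min_iR_i,\qquad V=\min_{i<j}R_{ij}.
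\]
Both $R_i$ and $R_{ij}$ have the gamma distribution with shape $q$ and scale $1$. Call its distribution function $F$.

We use Bernstein's inequality in the following form. If $T$ is a sum of independent variables with values in $[0,\tau]$, then
\begin{equation}\label{eq:bern}
P\big(|T-\E T|>\eta\,\E T+2\tau x/\eta\big)\leq2e^{-x},\qquad 0<\eta\leq1,\quad x>0 .
\end{equation}

We begin with four lemmas on the geometry of a normal sample. For $x\in[1/2,3]$, let $r(x)\in(0,q)$ solve $\I(r(x)/q)=x\gamma$, and put $h(x)=q/r(x)-1$. Thus $r(1)=qu$ and $r(2)=qv$. Write
\[
h_1=h(1)=\frac{1-u}{u},\qquad h_2=h(2)=\frac{1-v}{v},
\]
and define $r_1$ and $r_2$ by $nF(r_1)=1$ and $n^2F(r_2)=2$.

\begin{lemma}\label{lem:gamma}
Suppose that $\gamma\leq2$. Uniformly in $x\in[1/2,3]$,
\[
r(x)\asymp q,\qquad h(x)\asymp\sqrt\gamma,\qquad -r'(x)\asymp\ell/\sqrt\gamma,\qquad F(r(x))\asymp n^{-x}\ell^{-1/2}.
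\]
For $j=1,2$ and fixed $y\in\R$, we have $r_j=r(j)+o(\ell/\sqrt\gamma)$, $(q-1)/r_j-1\sim h_j$, and
\begin{equation}\label{eq:ratio}
F(r_j+y/h_j)\sim e^yF(r_j)\sim e^yF'(r_j)/h_j .
\end{equation}
Moreover, w.h.p.\ $U\geq r(3)$, $V\geq r(3)$ and $\max R_{ij}\leq8q$.
\end{lemma}

\begin{proof}
Since $x\gamma\leq6$, the ratio $r(x)/q$ is bounded away from $0$, and $\I(y)\asymp(1-y)^2$ on the relevant range. This proves the first two relations. Differentiation gives $r'=-\ell/h$ and $(\ln h)'=q\ell/(rh)^2\asymp1$.

Let $x=x_p$ be any sequence in $[1/2,3]$, and write $r=r(x)$ and $h=h(x)$. Stirling's formula gives $F'(r)\asymp q^{-1/2}n^{-x}$. Since $rh\asymp\sqrt{q\ell}$ and $\ell\to\infty$,
\[
\frac{F'(r+z/h)}{F'(r)}=\Big(1+\frac z{rh}\Big)_+^{q-1}e^{-z/h}\longrightarrow e^z .
\]
The left side is at most $\exp\{z(1-1/(rh))\}$. Dominated convergence therefore yields $F(r+y/h)\sim e^yF'(r)/h$, locally uniformly in $y$. This proves the fourth relation. That relation implies $r_j=r(x_p)$ for some $x_p\to j$, and then $h(x_p)\sim h_j$. The assertions about $r_j$ follow.

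The last statement follows from union bounds, using $F(r(3))=O(n^{-3})$, the Chernoff bound $1-F(8q)\leq e^{-q\I(8)}$, $\I(8)>4$ and $n^2\leq e^{4q}$.
\end{proof}

\begin{lemma}\label{lem:Psi}
Let $s_\ast=(1-v)/(2v)$ and $\bar v=(1+v)/2$. For every $\gamma>0$, the function $\Psi$ is strictly convex on $[0,\infty)$, $u<\bar v$, and
\begin{equation}\label{eq:identity}
\Psi(s_\ast)=-\I(u/\bar v)<0<\gamma=\Psi(0).
\end{equation}
Hence $\alpha_0$ is the unique zero of $\Psi$ in $(0,s_\ast)$. Also $s/(1+s)<h_1$ for $0\leq s\leq s_\ast$. For $\gamma\leq2$,
\begin{equation}\label{eq:Psibounds}
\bar v-u\geq c\sqrt\gamma,\qquad \Psi(s_\ast)\leq-c\gamma,\qquad \max_{[0,s_\ast]}|\Psi'|\leq C\sqrt\gamma,\qquad \alpha_0\asymp s_\ast-\alpha_0\asymp\sqrt\gamma .
\end{equation}
Finally, $\alpha_0\sim(2-\sqrt2)\sqrt\gamma$ as $\gamma\to0$.
\end{lemma}

\begin{proof}
The derivative $\Psi'(s)=2v-(1+s)^{-1}-u(1+s)^{-2}$ is strictly increasing. Strict convexity of $\I$ gives $\I(\bar v)<\I(v)/2=\I(u)$, so $u<\bar v$. We have $1+s_\ast=\bar v/v$ and $s_\ast/(1+s_\ast)=1/\bar v-1<h_1$. Therefore
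\[
\Psi(s_\ast)=\gamma-\I(v)-\ln\bar v-\frac u{\bar v}+u=-\I(u)-\ln\bar v-\frac u{\bar v}+u=-\I(u/\bar v).
\]

As $\gamma\to0$, we have $1-u\sim\sqrt{2\gamma}$ and $1-v\sim2\sqrt\gamma$. Thus $(\bar v-u)/\sqrt\gamma$ is continuous and positive on $(0,2]$, with limit $\sqrt2-1$ at $0$. This gives the first bound in \eqref{eq:Psibounds}. The second follows because $\I(y)\geq(1-y)^2/2$ for $y\leq1$. The third holds because $1-u$, $1-v$ and $s_\ast$ are all $O(\sqrt\gamma)$. The fourth then follows, since $\Psi$ falls by at least $c\gamma$ on each of $[0,\alpha_0]$ and $[\alpha_0,s_\ast]$.

By Taylor expansion, as $\gamma\to0$,
\[
\Psi(x\sqrt\gamma)/\gamma\longrightarrow1-(4-\sqrt2)x+\tfrac32x^2
\]
locally uniformly in $x\geq0$. The zeros of the limit are simple, and the smaller is $2-\sqrt2$.
\end{proof}

For a small fixed $\delta>0$, put $\rlo=r(1+\delta)$ and $\rhi=r(2-\delta)$. Call a pair $\{i,j\}$ \emph{close} if $R_{ij}<\rhi$. For $z\in\R^p$, let $R_z=\|z-Z\|^2/4$ with $Z\sim N(0,I_p)$. A Gaussian integral gives
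\begin{equation}\label{eq:gauss}
\E e^{-2sR_z}=(1+s)^{-q}\exp\Big(-\frac s{1+s}\frac{\|z\|^2}2\Big),\qquad s\geq0 .
\end{equation}
Write $\varphi_s(z)=n\,\E e^{2s(\rhi-R_z)}$.

\begin{lemma}\label{lem:close}
Suppose that $\gamma\leq2$ and that $\delta$ is sufficiently small. If $\|z\|^2/2\geq\rlo$ and $0\leq s\leq s_\ast$, then
\begin{equation}\label{eq:phi}
\varphi_s(z)\leq n^{\Psi(s)/\gamma+C\delta},\qquad nP(R_z<\rhi)\leq n^{-3\delta},\qquad \frac{\varphi_{s_\ast}(z)}{\varphi_s(z)}\leq n^{-3\delta-\Psi(s)/\gamma},
\end{equation}
where $C$ does not depend on $\delta$. Moreover, the following hold w.h.p.: $U\geq\rlo$; no index belongs to two close pairs; and every index $i$ in a close pair has $R_i>r(1-\delta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:gauss}, both $\varphi_s$ and $\varphi_{s_\ast}/\varphi_s$ are nonincreasing in $\|z\|$. At $\|z\|^2/2=\rlo$,
\[
\ln\varphi_s(z)-q\Psi(s)=2s(\rhi-qv)+\frac s{1+s}(qu-\rlo)\in[0,C\delta\ell],
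\]
by Lemma~\ref{lem:gamma} and $s\leq C\sqrt\gamma$. This proves the first bound. By \eqref{eq:Psibounds}, it gives $\varphi_{s_\ast}(z)\leq n^{-3\delta}$ for small $\delta$. The second bound follows from Markov's inequality, and the third from the lower bound in the display.

Next, $P(U<\rlo)\leq nF(\rlo)\to0$. Conditioning on $Z_i$ and using \eqref{eq:phi}, the expected number of triples in which $R_i\geq\rlo$ and $i$ is close to two other indices is at most $n^2F(\rhi)\,n^{-3\delta}$. The expected number of indices with $\rlo\leq R_i\leq r(1-\delta)$ that belong to a close pair is at most $nF(r(1-\delta))\,n^{-3\delta}$. Both bounds are $O(n^{-2\delta})$.
\end{proof}

\begin{lemma}\label{lem:extreme}
Suppose that $\gamma\leq2$, and let $E_1,E_2$ be independent standard exponential variables. Then
\[
\big(h_1(U-r_1),\,h_2(V-r_2)\big)\xrightarrow{d}\big(\ln(E_1/t),\,\ln(E_2/t^2)\big).
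\]
In particular, $U=qu+o_P(\ell/\sqrt\gamma)$ and $V=qv+o_P(\ell/\sqrt\gamma)$.
\end{lemma}

\begin{proof}
Fix $x,y\in\R$, and put $x_p=r_1+x/h_1$ and $y_p=r_2+y/h_2$. By \eqref{eq:ratio}, $P(U>x_p)\to\exp(-te^x)$. Let $\widetilde P$ be the conditional law given $U>x_p$. Under $\widetilde P$, the $Z_i$ are still independent and identically distributed. It suffices to show that $\widetilde P(V>y_p)\to\exp(-t^2e^y)$.

The vectors $S=(Z_1+Z_2)/\sqrt2$ and $\Delta=(Z_1-Z_2)/\sqrt2$ are independent and standard normal under $P$, and
\[
R_{12}=\tfrac12\|\Delta\|^2,\qquad R_1=\tfrac14\|S\|^2+\tfrac12R_{12}+\tfrac12S\tr\Delta .
\]
Condition on $R_{12}\leq y_p$. By \eqref{eq:ratio}, $h_2(R_{12}-r_2)$ is then tight. Also $\|S\|^2=2q+O_P(\sqrt q)$ and $S\tr\Delta=O_P(\sqrt q)$. Since $\ell/\sqrt\gamma=\sqrt{q\ell}$, we obtain $R_1=q\bar v+o_P(\sqrt{q\ell})$. On the other hand, $x_p=qu+o(\sqrt{q\ell})$, and $q(\bar v-u)\geq c\sqrt{q\ell}$ by \eqref{eq:Psibounds}. Hence $P(R_1\leq x_p\mid R_{12}\leq y_p)\to0$. The same holds for $R_2$, and so
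\[
\widetilde P(R_{12}\leq y_p)\sim F(y_p)\sim2e^y/n^2 .
\]

Let $N$ count the pairs with $R_{ij}\leq y_p$. Its mean under $\widetilde P$ tends to $t^2e^y$. The indicator of a pair is independent of the family of indicators of all pairs disjoint from it. In this situation the Chen--Stein bound \citep[Theorem~1]{agg} gives
\[
\big|\widetilde P(N=0)-e^{-\widetilde\E N}\big|\leq k^3\,\widetilde P(R_{12}\leq y_p)^2+k^3\,\widetilde P(R_{12}\leq y_p,\ R_{13}\leq y_p).
\]
The first term is $O(1/n)$. Eventually $x_p>\rlo$ and $y_p<\rhi$, so the second term is $O(n^{-3\delta})$ by \eqref{eq:phi}.
\end{proof}

We record the consequence for two groups. Let $\omega=\ln\{\epsilon/(1-\epsilon)\}<0$. Let $\xi$ be the logarithm of the ratio of two independent standard exponential variables, so that $\xi$ is standard logistic. When $\gamma\leq2$,
\begin{equation}\label{eq:logistic}
h_1(U^{(0)}-U^{(1)})\xrightarrow{d}\xi+\omega,\qquad h_2(V^{(0)}-V^{(1)})\xrightarrow{d}\xi+2\omega .
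\end{equation}
Note also that $P(\xi+\kappa\omega>0)=Q_\kappa(\epsilon)$.

\subsection{Proof of Lemma~\ref{lem:reduction}}

Put $\bar A=\max\{A,1\}$, with $\bar A=1$ for the MDPDE. The function $H$ increases when points are added to the sample. Moreover, $H^{1/\bar A}$ is subadditive under splitting of the sample. This follows from subadditivity of $y^A$ when $A\leq1$, and from Minkowski's inequality when $A>1$. In particular, by \eqref{eq:single}, the continuous function $H$ vanishes at infinity and attains its maximum.

Fix the labels and the $Z_i$, and let $H^{(0)}$ and $H^{(1)}$ be the objective functions of the two centred groups. Then
\[
\max\{H^{(0)}(\theta),H^{(1)}(\theta-\nu_m)\}\leq H(\theta)\leq\big\{H^{(0)}(\theta)^{1/\bar A}+H^{(1)}(\theta-\nu_m)^{1/\bar A}\big\}^{\bar A}.
\]
Suppose that $W^{(1)}>W^{(0)}$. The supremum of $H$ over any fixed ball has upper limit at most $W^{(0)}$ as $m\to\infty$, while $\max H\geq W^{(1)}$. So every maximizer tends to infinity.

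Suppose instead that $W^{(0)}>W^{(1)}$. Outside a sufficiently large ball that does not depend on $m$, the upper bound is smaller than $W^{(0)}$. So all maximizers stay in this ball. Taking probabilities proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:family} and Corollary~\ref{cor:family}}

Steps 1 to 3 prove part (a), and Step 4 proves part (b). Put $\bar a=a/\bar A$. The hypothesis of part (a) gives $\gamma\to0$ and $\bar a/\sqrt\gamma\to\infty$. Consequently
\begin{equation}\label{eq:abig}
\bar a/h_2\to\infty,\qquad \bar ap/\ell\to\infty,\qquad \bar a\sqrt p\to\infty .
\end{equation}
In Steps 1 and 2, $H$ is the function \eqref{eq:J} for one group and $W\geq1$ is its maximum.

\subsubsection*{Step 1: Locating the maximum}

By Lemma~\ref{lem:gamma} and $\gamma\to0$, w.h.p.\ $p\leq\|Z_i-Z_j\|^2\leq16p$ for all $i\neq j$. Let $\hth$ be a maximizer and $Z_i$ an observation nearest to it. All other observations are at distance at least $\sqrt p/2$ from $\hth$. Subadditivity and \eqref{eq:single} give
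\[
1\leq W^{1/\bar A}\leq e^{-\bar a\|\hth-Z_i\|^2/2}+ne^{-\bar ap/8}.
\]
By \eqref{eq:abig}, the last term is eventually at most $e^{-\sqrt p}$. Hence $\|\hth-Z_i\|=o(p^{-1/2})$.

Put $\psi(y)=(1+y)^A-1$ and $d_{ij}=Z_j-Z_i$. Factoring the $i$th kernel out of \eqref{eq:J} gives
\begin{equation}\label{eq:factor}
H(\theta)=e^{-a\|\theta-Z_i\|^2/2}\Big\{1+\E_Y\psi\Big(\sum_{j\neq i}y_{ij}\,e^{B\sigma^2d_{ij}\tr(\theta-Z_i)/b^2}\Big)\Big\},
\end{equation}
where $Y\sim N(0,\sigma^2I_p)$ and
\[
y_{ij}=\exp\big\{(d_{ij}\tr Y-\|d_{ij}\|^2/2)/b^2\big\}.
\]
Since $B\sigma^2/b^2\leq B/A$, the factors multiplying the $y_{ij}$ are eventually at most $2$ at $\theta=\hth$. Also $y\psi'(y)\leq\bar A\psi(y)$, so that $\psi(2y)\leq4\psi(y)$.

By rotational invariance, $\E_Y\psi(y_{ij})=\chi(R_{ij})$ for a positive nonrandom function $\chi$, which is the same for both groups. Evaluate \eqref{eq:factor} at an endpoint of the closest pair and at $\hth$. This gives, w.h.p.,
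\begin{equation}\label{eq:sandwich}
\chi(V)\leq W-1\leq4\max_i\E_Y\psi\Big(\sum_{j\neq i}y_{ij}\Big).
\end{equation}

\subsubsection*{Step 2: Reduction to the closest pair}

Let $\Sigma=\sum_{i<j}e^{-2\bar a(R_{ij}-V)}\geq1$. We claim that, with $C$ depending only on $A$,
\begin{equation}\label{eq:claims}
\chi(r')\leq Ce^{-2\bar a(r'-r)}\chi(r)\quad(r'\geq r>0),\qquad \E_Y\psi\Big(\sum_{j\neq i}y_{ij}\Big)\leq C\Sigma^{\bar A}\chi(V).
\end{equation}
A Gaussian integral gives $\E_Yy_{ij}^A=e^{-2aR_{ij}}$.

\textbf{Case $A>1$.} Here $\psi(y)\asymp y+y^A$. We have $\E_Yy_{ij}=e^{-2a'R_{ij}}$ for a number $a'$ not depending on the pair, and $a'\geq\bar a$ by Jensen's inequality. Thus $\chi(r)\asymp e^{-2a'r}+e^{-2ar}$, which proves the first claim. By Minkowski's inequality,
\[
\E_Y\psi\Big(\sum_{j\neq i}y_{ij}\Big)\leq C\sum_{j\neq i}e^{-2a'R_{ij}}+C\Big(\sum_{j\neq i}e^{-2\bar aR_{ij}}\Big)^A\leq C\Sigma e^{-2a'V}+C\Sigma^Ae^{-2aV}.
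\]
This proves the second claim.

\textbf{Case $A\leq1$.} Here $\psi$ is subadditive, so the second claim follows from the first. The function $\psi_0(x)=e^{-Ax}\psi(e^x)$ is nondecreasing and at most $1$, with $\psi_0(0)=2^A-1$. Tilting the law of $Y$ by $y_{ij}^A$ gives $\chi(r)=e^{-2ar}\Omega(2\sqrt r)$, where
\[
\Omega(D)=\E\,\psi_0\big(D(\sigma N+\vartheta D)/b^2\big),\qquad N\sim N(0,1),\qquad \vartheta=A\sigma^2/b^2-1/2 .
\]
If $\vartheta\geq0$, then $\psi_0(0)/2\leq\Omega\leq1$. Now let $\vartheta<0$ and $D'\geq D$. On the event $\sigma N+\vartheta D\geq0$, the integrand is at least $\psi_0(0)$ at $D$ and at most $1$ at $D'$. On the complementary event, its value at $D'$ is at most its value at $D$. So for either sign of $\vartheta$ we have $\Omega(D')\leq2\Omega(D)/\psi_0(0)$, which proves the first claim.

\subsubsection*{Step 3: Comparing the groups}

We first show that $\Sigma=O_P(1)$. Log-concavity of the gamma density gives $F'(r_2+z)\leq F'(r_2)e^{h'z}$ for all $z$, where $h'=(q-1)/r_2-1\sim h_2$. For each fixed $y>0$, Eq.~\eqref{eq:ratio} then yields
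\[
\E\sum_{i<j}e^{-2h_2(R_{ij}-r_2)}\boldsymbol1_{\{R_{ij}>r_2-y/h_2\}}\leq n^2F'(r_2)\int_{-y/h_2}^\infty e^{-(2h_2-h')z}\,dz=O(1).
\]
Since $h_2(V-r_2)$ is tight, it follows that $\sum_{i<j}e^{-2h_2(R_{ij}-V)}=O_P(1)$. This sum dominates $\Sigma$ once $\bar a\geq h_2$.

By \eqref{eq:sandwich} and \eqref{eq:claims}, on the event $V^{(1)}<V^{(0)}$ we have
\[
\frac{W^{(0)}-1}{W^{(1)}-1}\leq O_P(1)\,e^{-2\bar a(V^{(0)}-V^{(1)})}.
\]
The same holds with the groups interchanged. By \eqref{eq:logistic} and \eqref{eq:abig}, $\bar a|V^{(0)}-V^{(1)}|\to\infty$ in probability. So w.h.p.\ the group with the smaller $V$ has the strictly larger $W$. Lemma~\ref{lem:reduction} and \eqref{eq:logistic} now give
\[
\Pi_p(\epsilon)\to P(\xi+2\omega>0)=Q_2(\epsilon).
\]
This proves part (a). Corollary~\ref{cor:family} follows by applying part (a) along any subsequence on which $(\ln n)/p\to0$.

\subsubsection*{Step 4: Exponential sample sizes}

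Let $b$ be fixed. Let $\widehat g$ be the kernel estimate for one group and $\bar g=\E\widehat g$, which is the density of $N(0,(1+b^2)I_p)$. We have $\E\|\widehat g-\bar g\|_2^2\leq(4\pi b^2)^{-p/2}/k$. Use subadditivity or Minkowski's inequality, and then H\"older's inequality with $A<2$, to get
\[
\Big|\Big(\int f_\theta^B\widehat g^A\Big)^{1/\bar A}-\Big(\int f_\theta^B\bar g^A\Big)^{1/\bar A}\Big|^{\bar A}\leq\int f_\theta^B|\widehat g-\bar g|^A\leq\|f_0^B\|_{2/(2-A)}\,\|\widehat g-\bar g\|_2^A .
\]
The right side does not depend on $\theta$ and is $O_P(e^{C_1p}n^{-A/2})$. Also $\max_\theta\int f_\theta^B\bar g^A\geq e^{-C_2p}$. Here $C_1$ and $C_2$ depend only on $A$, $B$ and $b$. If $n\geq e^{Cp}$ with $C$ large enough, it follows that
\[
\max_\theta\int f_\theta^B\widehat g^A=(1+o_P(1))\max_\theta\int f_\theta^B\bar g^A .
\]
The function \eqref{eq:J} equals $k^A\int f_\theta^B\widehat g^A$ up to a factor common to both groups. Hence $W^{(1)}/W^{(0)}\to\{\epsilon/(1-\epsilon)\}^A<1$ in probability, and part (b) follows from Lemma~\ref{lem:reduction}.\qed

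\subsection{Proof of Theorem~\ref{thm:dpd}}\label{app:dpd}

Steps 1 to 3 concern one group. Put
\[
K(x)=e^{-\alpha\|x\|^2/2},\qquad \beta=\frac\alpha{1+\alpha},\qquad \bar\rho=k(1+\alpha)^{-q}\sim t\rho .
\]
Then $H(\theta)=\sum_{i\leq k}K(Z_i-\theta)$, and $\E H(\theta)=\bar\rho\,e^{-\beta\|\theta\|^2/2}$ by \eqref{eq:gauss}. Define
\[
W=\max_\theta H(\theta),\qquad L_i=\sum_{j\neq i}e^{-2\alpha R_{ij}},\qquad L=\max_iL_i .
\]
Since $H(Z_i)=1+L_i$, we always have $W\geq1+L$.

\subsubsection*{Step 1: The maximum to first order}

We show that
\begin{equation}\label{eq:first}
W=(1+o_P(1))\max\{1,\bar\rho\}.
\end{equation}
Let $\hth$ be a maximizer, and put $w_i=K(Z_i-\hth)/W$. These weights sum to one, and stationarity gives $\hth=\sum_iw_iZ_i$. By Jensen's inequality, for every $\theta$,
\[
H(\theta)=WK(\theta-\hth)\sum_iw_ie^{\alpha(Z_i-\hth)\tr(\theta-\hth)}\geq WK(\theta-\hth).
\]
Since $W\geq1$, we also have
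\[
\frac\alpha2\sum_iw_i\|Z_i-\hth\|^2=-\sum_iw_i\ln(w_iW)\leq\ell .
\]
Put $\Lambda=\max\{\alpha q,\ell\}\to\infty$ and $M=\lceil\Lambda^3\rceil$. The average of $M$ observations drawn independently with probabilities $w_i$ has mean squared distance at most $2\ell/(\alpha M)$ from $\hth$. So there is an average $\theta'$ of $M$ observations, with repetitions allowed, such that
\begin{equation}\label{eq:maurey}
\tfrac\alpha2\|\theta'-\hth\|^2\leq\Lambda^{-2},\qquad H(\theta')\geq We^{-\Lambda^{-2}}.
\end{equation}

Let $\tau\in(0,1]$ be nonrandom. For each of the at most $n^M$ tuples of indices, condition on the observations in the tuple. Apply \eqref{eq:bern} to the remaining observations, with $\eta=1/\Lambda$ and $x=(M+1)\ell$. The observations in the tuple contribute at most $M\tau$ to the sum below. Thus, w.h.p., all averages $\theta'$ of $M$ observations satisfy
\begin{equation}\label{eq:union}
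\sum_i\min\{K(Z_i-\theta'),\tau\}\leq(1+\Lambda^{-1})\,\bar\rho\,e^{-\beta\|\theta'\|^2/2}+C\tau\Lambda^5 .
\end{equation}
By passing to subsequences, it suffices to treat the following two cases.

\textbf{Case $\rho\geq\sqrt n$.} Since $\ln(1+\alpha)\geq\alpha\ln2$, we have $\alpha q\leq\ell$, so $\Lambda=\ell$. Taking $\tau=1$ in \eqref{eq:union} and using \eqref{eq:maurey} gives $W\leq(1+o(1))\bar\rho$ w.h.p.

\textbf{Case $\rho<\sqrt n$.} Now $q\ln(1+\alpha)>\ell/2$, so $\gamma<2$ and $\Lambda\asymp\alpha p$. Put $D_0^2=r(3)/2\asymp p$. By Lemma~\ref{lem:gamma}, w.h.p.
\begin{equation}\label{eq:separated}
\|Z_i\|\geq2D_0,\qquad 2D_0\leq\|Z_i-Z_j\|\leq4\sqrt p\qquad(i\neq j).
\end{equation}
Take $\tau=e^{-\alpha D_0^2/2}\leq e^{-c\Lambda}$. At most one term $K(Z_i-\theta')$ exceeds $\tau$, so \eqref{eq:union} gives
\begin{equation}\label{eq:two}
H(\theta')\leq\max_iK(Z_i-\theta')+(1+\Lambda^{-1})\,\bar\rho\,e^{-\beta\|\theta'\|^2/2}+O(\Lambda^{-2}).
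\end{equation}
If $\|\theta'\|\leq D_0$, the first term is at most $\tau$. If $\|\theta'\|>D_0$, the second term is at most $2\bar\rho\sqrt\tau$, because $\beta\geq\alpha/2$. In both events, $W\leq(1+o(1))\max\{1,\bar\rho\}$.

For the lower bound, $W\geq\max\{1,H(0)\}$. The variable $H(0)$ has mean $\bar\rho$ and variance at most $k(1+2\alpha)^{-q}=\bar\rho(1+\beta)^{-q}$. This variance is $o(\max\{1,\bar\rho\}^2)$, because $\bar\rho\to\infty$ in the first case and $\beta q\to\infty$ in the second. Chebyshev's inequality completes the proof of \eqref{eq:first}.

\subsubsection*{Step 2: The excess of the maximum over one}

We show that
\begin{equation}\label{eq:second}
W-1=(1+o_P(1))\,L\qquad\text{if }\limsup\bar\rho<1 .
\end{equation}
We are in the second case of Step 1, and we work on the events used there. If $\|\theta'\|\leq D_0$, then \eqref{eq:two} gives $H(\theta')\leq\bar\rho+o(1)$, which contradicts \eqref{eq:maurey}. Hence $\|\theta'\|>D_0$, and for some $i$,
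\[
We^{-\Lambda^{-2}}\leq K(Z_i-\theta')+O(\Lambda^{-2}).
\]
Since $K\leq1\leq W$, both $W$ and $K(Z_i-\theta')$ are $1+O(\Lambda^{-2})$. By \eqref{eq:maurey} and the triangle inequality, $\alpha\|Z_i-\hth\|^2=O(\Lambda^{-2})$. Therefore $1-w_i=O(\Lambda^{-2})$. Stationarity and \eqref{eq:separated} now give
\[
\|\hth-Z_i\|\leq4(1-w_i)\sqrt p=O(\sqrt p/\Lambda^2).
\]
It follows that, uniformly in $j\neq i$,
\[
K(Z_j-\hth)\leq K(Z_j-Z_i)\,e^{\alpha\|Z_j-Z_i\|\,\|\hth-Z_i\|}\leq K(Z_j-Z_i)\,e^{C/\Lambda}.
\]
Thus $1+L\leq W\leq1+e^{C/\Lambda}L$, which proves \eqref{eq:second}.

\subsubsection*{Step 3: The two phases}

Suppose that $\gamma\leq2$ and $\alpha/\alpha_0\to\zeta$. Put $Y_1=\bar\rho\,e^{-\beta U}$ and $Y_2=e^{-2\alpha V}$. We show that
\begin{equation}\label{eq:phases}
L=(1+o_P(1))\times\begin{cases}
Y_2&\text{if }\zeta>1,\\
Y_1&\text{if }\zeta<1,\\
\max\{Y_1,Y_2\}&\text{if }\zeta=1.
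\end{cases}
\end{equation}
Convexity of $\Psi$ and \eqref{eq:Psibounds} have the following consequences for large $p$:
\begin{itemize}
\item if $\zeta>1$, then $\Psi(\min\{\alpha,s_\ast\})\leq-c\gamma$;
\item if $\zeta<1$, then $\alpha<s_\ast$ and $\Psi(\alpha)\geq c\gamma$;
\item if $\zeta=1$, then $\alpha<s_\ast$ and $\Psi(\alpha)=o(\gamma)$.
\end{itemize}

Fix a small $\delta$ as in Lemma~\ref{lem:close}, and now let $\tau=e^{-2\alpha\rhi}$. Let $L_i'$ be the part of $L_i$ that comes from close pairs. By Lemmas~\ref{lem:close} and~\ref{lem:extreme}, w.h.p.\ $V<\rhi$ and each $L_i'$ has at most one term. Then $\max_iL_i'=Y_2\geq\tau$.

Given $Z_i$, the remainder $L_i-L_i'$ is a sum of independent variables in $[0,\tau]$. Call its conditional mean $\mu_i$. By \eqref{eq:bern} with $\eta=1/\ell$ and $x=2\ell$, w.h.p.
\begin{equation}\label{eq:split}
|L_i-L_i'-\mu_i|\leq\mu_i/\ell+4\tau\ell^2\qquad\text{for all }i .
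\end{equation}
If $\zeta>0$, then $\alpha\geq c\sqrt\gamma$. Since $\rhi-V\geq c\ell/\sqrt\gamma$ w.h.p., we then have $\tau\leq n^{-c}Y_2$ w.h.p., and so
\begin{equation}\label{eq:negligible}
\tau\ell^2=o_P(Y_2)\qquad\text{if }\zeta>0 .
\end{equation}

\textbf{Case $\zeta>1$.} Let $s=\min\{\alpha,s_\ast\}$. For $R\geq\rhi$ we have $e^{-2\alpha R}\leq\tau e^{2s(\rhi-R)}$, so $\mu_i\leq\tau\varphi_s(Z_i)$. If $\delta$ is small enough, \eqref{eq:phi} gives $\mu_i\leq\tau$ for all $i$ on the event $U\geq\rlo$. Now \eqref{eq:split} and \eqref{eq:negligible} give $L=(1+o_P(1))Y_2$.

\textbf{Case $\zeta\leq1$.} By \eqref{eq:gauss}, $\E(L_i\mid Z_i)=(1-1/k)\,\bar\rho\,e^{-\beta R_i}$. Since $\alpha<s_\ast$, the fraction of this mean that comes from close pairs is at most $\varphi_{s_\ast}(Z_i)/\varphi_\alpha(Z_i)$. On the event $U\geq\rlo$, this is at most $n^{-3\delta+o(1)}$ by \eqref{eq:phi}. Therefore, w.h.p.\ and uniformly in $i$,
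\begin{equation}\label{eq:expansion}
L_i=L_i'+(1+o(1))\,\bar\rho\,e^{-\beta R_i}+O(\tau\ell^2).
\end{equation}
Since $\alpha=O(\sqrt\gamma)$, Lemma~\ref{lem:extreme} gives
\[
Y_1/Y_2=n^{\Psi(\alpha)/\gamma+o_P(1)} .
\]
If $\zeta<1$, then $\tau\leq Y_2\leq n^{-c}Y_1$ w.h.p., and \eqref{eq:expansion} gives $L=(1+o_P(1))Y_1$.

If $\zeta=1$, then $\beta\asymp\sqrt\gamma$. By Lemmas~\ref{lem:close} and~\ref{lem:extreme}, w.h.p.\ every $i$ with $L_i'>0$ has $R_i-U\geq c\ell/\sqrt\gamma$, and hence $\bar\rho\,e^{-\beta R_i}\leq n^{-c}Y_1$. Combining this with \eqref{eq:negligible} and \eqref{eq:expansion} gives $L=(1+o_P(1))\max\{Y_1,Y_2\}$. This proves \eqref{eq:phases}.

\subsubsection*{Step 4: Comparing the groups}

We first prove part (b). Here $\rho<2$ eventually, so $\gamma\leq2$, and both \eqref{eq:second} and \eqref{eq:phases} apply to each group. In each case the conclusion follows from Lemma~\ref{lem:reduction}.

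If $\zeta>1$, then $h_2/\alpha$ is bounded, and \eqref{eq:logistic} gives
\[
\frac{h_2}{2\alpha}\ln\frac{W^{(1)}-1}{W^{(0)}-1}=h_2(V^{(0)}-V^{(1)})+o_P(1)\xrightarrow{d}\xi+2\omega .
\]
The limit has no atoms, so $\Pi_p(\epsilon)\to Q_2(\epsilon)$.

If $\zeta<1$, then $\kappa=1+h_1/\beta>2$, and
\begin{equation}\label{eq:compare}
\ln\frac{L^{(1)}}{L^{(0)}}=\omega+\frac{h_1(U^{(0)}-U^{(1)})}{\kappa-1}+o_P(1).
\end{equation}
Pass to a subsequence on which $\kappa\to\kappa_\infty\in[2,\infty]$. If $\kappa_\infty<\infty$, the right side converges in distribution to $(\xi+\kappa_\infty\omega)/(\kappa_\infty-1)$, so $\Pi_p(\epsilon)\to Q_{\kappa_\infty}(\epsilon)$. If $\kappa_\infty=\infty$, it converges in probability to $\omega<0$, so both $\Pi_p(\epsilon)$ and $Q_\kappa(\epsilon)$ tend to $0$. Hence $\Pi_p(\epsilon)-Q_\kappa(\epsilon)\to0$.

If $\zeta=1$, put $m_1=\rho e^{-\beta r_1}$ and $m_2=e^{-2\alpha r_2}$. Every subsequence has a further subsequence along which
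\[
\frac{m_j}{\max\{m_1,m_2\}}\to c_j\in[0,1],\qquad \frac\beta{h_1}\to e_1\in(0,\infty),\qquad \frac{2\alpha}{h_2}\to e_2\in(0,\infty).
\]
Here $\max\{c_1,c_2\}=1$. For a group of proportion $t$, Lemma~\ref{lem:extreme} gives
\[
\frac{W-1}{\max\{m_1,m_2\}}\xrightarrow{d}\max\big\{c_1t\,(t/E_1)^{e_1},\ c_2\,(t^2/E_2)^{e_2}\big\}.
\]
This limit is finite almost surely and has unbounded support. The two groups are independent, so the limit for the outliers strictly exceeds the limit for the clean group with positive probability. Hence $\liminf\Pi_p(\epsilon)>0$.

We turn to part (a). Pass to a subsequence on which $\rho\to\rho_\infty\in[0,\infty]$. If $(1-\epsilon)\rho_\infty>1$, then \eqref{eq:first} shows that $W^{(1)}/W^{(0)}$ converges in probability to
\[
\frac{\max\{1/\rho_\infty,\epsilon\}}{1-\epsilon}<1,
\]
so $\Pi_p(\epsilon)\to0$.

It remains to consider $(1-\epsilon)\rho_\infty\leq1$ with $\alpha^2p/\ell\to0$. Then $\gamma\leq2$ eventually, $\alpha/\alpha_0\to0$ and $h_1/\beta\to\infty$. Eq.~\eqref{eq:compare} uses only Step 3, so it still holds, and $L^{(1)}/L^{(0)}\to\epsilon/(1-\epsilon)<1$ in probability. Since $\epsilon\rho_\infty<1$, Eq.~\eqref{eq:second} gives $W^{(1)}-1=(1+o_P(1))L^{(1)}$. Also $W^{(0)}-1\geq L^{(0)}$. Hence $W^{(1)}<W^{(0)}$ w.h.p., and $\Pi_p(\epsilon)\to0$.\qed

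\subsection{Proof of Corollary~\ref{cor:dpd}}

Let $\epsilon\in(0,1/2)$. If $d=0$ or $(1-\epsilon)\rho_\infty>1$, then $\Pi_p(\epsilon)\to0$ by Theorem~\ref{thm:dpd}(a).

Suppose that $d>0$ and $(1-\epsilon)\rho_\infty<1$. Then $\gamma\leq2$ and $\alpha\geq c\sqrt\gamma$ eventually, so $h_1/\beta$ is bounded. Along a subsequence on which $\alpha/\alpha_0$ converges in $[0,\infty]$, the exponent \eqref{eq:kappa} is therefore bounded. Theorem~\ref{thm:dpd}(b) shows that $\Pi_p(\epsilon)$ stays away from $0$ on this subsequence. These two cases cover all but at most one value of $\epsilon$, and they give the stated supremum in \eqref{eq:bp}.

Finally, let $\ln n=o(p)$. If $\alpha^2p/\ln n\to0$, then $\epsilon^\ast=1/2$ by Theorem~\ref{thm:dpd}(a). Otherwise there is a subsequence on which $\alpha^2p/\ln n\to d>0$. On it $\alpha/\gamma\to\infty$, so $\rho\to0$. By the previous paragraph, $\Pi_p(\epsilon)$ does not tend to $0$ for any $\epsilon\in(0,1/2)$, and $\epsilon^\ast=0$.\qed

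\end{document}
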